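# The Exact Cost of Grey-Box Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown automaton with at most $n$ states (the black box) is synchronized with a known one (the white box), and only their product can be tested. We determine the cost of verifying such a system for each strongly connected white box $\mathcal W$. There is a number $\gamma(\mathcal W)$, computable to any precision, such that $2^{\gamma(\mathcal W)n+o(n)}$ tests suffice to learn the product, while $2^{\gamma(\mathcal W)n-o(n)}$ tests are needed merely to detect a deadlock, even by an adaptive randomized algorithm. The optimal strategy is a Vasilevskii–Chow procedure that enumerates compressible words instead of short ones. We also show that the required length of the tests is asymptotically linear in $n$, with a computable rational slope, and we give an explicit formula for $\gamma(\mathcal W)$ when $\mathcal W$ is reversible.

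## 1 Introduction

A system for which no model is available can still be verified by experiments. Black box checking [12] does this by combining Angluin's learning algorithm [2] with the conformance test of Vasilevskii and Chow [14, 4]. Its cost is well understood: for at most $n$ states and $k$ actions, $k^n$ tests are necessary and sufficient, up to polynomial factors.

Elkind, Genest, Peled and Qu [6] asked what happens when the unknown component can only be run together with a known component $\mathcal W$ of $m$ states. They gave two upper bounds. Treating the product as one black box costs about $k^{nm}$ tests, and enumerating all candidate components costs $2^{O(nk\log n)}$. They also built, for each $n$, a white box that forces $2^{\Omega(nk)}$ tests. These bounds depend only on the sizes of the two boxes. A tester, however, holds one particular white box and knows all of it. How many tests does that white box require, and which ones should be run?

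In this paper we answer both questions for every strongly connected white box. The number of tests is $2^{\gamma(\mathcal W)n+o(n)}$ for a computable exponent $\gamma(\mathcal W)$, and we give a learner whose running time comes arbitrarily close to this exponent. The size of $\mathcal W$ says little about the answer. A buffer with $m$ states has exponent exactly $m-2$, while another minimal white box with $m$ states, which offers a choice of actions in every state, has exponent $O(\log m)$.

Our algorithm only explores *essential* words, which reach a state of the black box with a continuation that the white box has not allowed there before. The main work is to show that these words cannot be replaced by an exponentially smaller set. The classical combination lock is not enough for this purpose: a hard black box must reuse each of its states with several states of $\mathcal W$, and every reuse may open a shortcut. Excluding shortcuts is a global ordering constraint. We show that, at an arbitrarily small loss, it suffices to satisfy this constraint on each edge separately. This yields both the lower bound and a finite concave program that approximates the exponent.

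The closest earlier algorithms are the state-counting method of Petrenko and Yevtushenko [13] and its extension by Larrauri and Bloem [10] to contexts given by automata. The latter prunes tests using inclusions between the languages of context states, and essential words develop the same idea. Kruger, Junges and Rot [9] prune test suites with a known regular language. To our knowledge, none of these methods comes with a matching lower bound for an arbitrary given context. For the length of tests, the order $nm$ is known to be attained when both automata may be chosen [6, 1]. Our result on lengths fixes one automaton, as the rational index [3] does. The passage from local to global orders uses a distribution constructed by Jakobsen [7], which was applied to the timing of games in [8].

## 2 Preliminaries

As in [6], an *automaton* over an alphabet $\Sigma$ is deterministic, may have missing transitions, and has only final states. We write $q\cdot w$ for the state reached from $q$ by the word $w$, if there is one. The set of words executable from $q$ is $\mathcal L(q)$, and $\mathcal L(\mathcal A)$ is the language of the initial state of $\mathcal A$. The product $\mathcal B\times\mathcal W$ has language $\mathcal L(\mathcal B)\cap\mathcal L(\mathcal W)$. A *deadlock* is a reachable state without transitions.

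Words are ordered by length and then lexicographically, so $x<x'$ implies $xz<x'z$. We write $[d]=\{1,\dots,d\}$. Logarithms are in base 2.

For a nonnegative vector $c$ with sum $|c|$, let
$$\mathrm{Ent}(c)=\sum_u c_u\log\frac{|c|}{c_u}.$$
This function is continuous, nonnegative, concave and homogeneous of degree one. Hence it is superadditive and monotone. If $c$ is an integer vector with $d$ coordinates, let $M(c)=|c|!/\prod_u c_u!$ be the number of sequences in which each $u$ occurs $c_u$ times. We use the standard estimate [5]
$$(|c|+1)^{-d}\,2^{\mathrm{Ent}(c)}\le M(c)\le 2^{\mathrm{Ent}(c)}.\tag{1}$$

We rely on two further known results.

**Proposition 1** [2] *Suppose that a language has a minimal complete deterministic acceptor with $N$ states. The algorithm $L^*$ learns it using membership queries and at most $N$ calls to an oracle that, given a candidate acceptor, confirms it or returns a word on which it is wrong. The candidates have at most $N$ states. The running time is polynomial in $N$, $|\Sigma|$ and the length of the returned words.*

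**Proposition 2** ([7]; see [8, Theorem 10]) *For all $d$ and $\varepsilon>0$ there is a finitely supported random tuple of positive integers $Y_1<\dots<Y_d$ with the following property. For all $I,J\subseteq[d]$ of equal size, the subtuples $Y_I$ and $Y_J$ are at total variation distance at most $\varepsilon$.*

Since $\varepsilon$ is arbitrary, we may take the probabilities to be rational.

## 3 Our Model

The white box $\mathcal W$ has a set $Q$ of $m$ states, initial state $q_0$, and an alphabet $\Sigma$ of $k$ letters. The black box $\mathcal B$ is any automaton over $\Sigma$ with at most $n$ states. Actions in which $\mathcal W$ takes no part are represented by self-loops of $\mathcal W$.

The tester knows $\mathcal W$ and $n$. A *test* resets the system, submits a word, and reveals its longest prefix in $\mathcal L(\mathcal B\times\mathcal W)$. Throughout, $\mathcal W$ is fixed and $n$ grows, so constants, polynomials and error terms may depend on $\mathcal W$. We study three quantities.

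- $T_{\rm learn}(n)$ is the least worst-case number of tests with which a deterministic algorithm learns $\mathcal L(\mathcal B\times\mathcal W)$. After that, no property of this language needs further tests.
- $T_{\rm dead}(n)$ is the least worst-case number of tests with which an adaptive randomized algorithm decides, with error at most $1/3$, whether $\mathcal B\times\mathcal W$ has a deadlock. The tests may have any length. Clearly $T_{\rm dead}\le T_{\rm learn}$.
- $\ell(n)$ is the largest length of a shortest word in $\mathcal L(\mathcal W)\setminus\mathcal L(\mathcal B)$, over all $\mathcal B$ for which such a word exists. This is the length of test needed to see the black box refuse an action.

**We assume that $\mathcal W$ is strongly connected.** If no state has two outgoing transitions, then one test of length $nm$ suffices, and we leave this trivial case aside. We also take $\mathcal W$ to be minimal, since minimization preserves these assumptions and the outcome of every test.

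**Theorem 1** *There is a real number $\gamma=\gamma(\mathcal W)$ such that*
$$T_{\rm dead}(n)=2^{\gamma n+o(n)}\qquad\text{and}\qquad T_{\rm learn}(n)=2^{\gamma n+o(n)}.$$
*Given $\mathcal W$ and a rational $\varepsilon>0$, one can compute $\gamma$ to within $\varepsilon$ and construct a deterministic learner with total running time $O(2^{(\gamma+\varepsilon)n})$.*

**Theorem 2** *There is a rational number $\lambda$, computable from $\mathcal W$, such that $\ell(n)=\lambda n+o(n)$.*

## 4 Ladders

A ladder describes how many pieces of one long run can share the states of a black box. For a state $v$ of the black box, it records the white states that can accompany $v$, and the order in which they are first reached.

### 4.1 Definition

A *ladder* $G$ of length $L\ge1$ consists of the following data.

- A finite graph with layers $V_0,\dots,V_L$. Edges go from each layer to the next and are labeled by letters. The edges leaving a vertex have distinct labels.
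- For each vertex $v$, a set $R(v)\subseteq Q$ with a linear order $<_v$. The pairs $(v,q)$ with $q\in R(v)$ are the *positions*. If $v\xrightarrow{a}v'$, $q\in R(v)$ and $q\cdot a$ is defined, we require $q\cdot a\in R(v')$, and we call $(v,q)\to(v',q\cdot a)$ a *move* along this edge.
- A nonempty set of *tracks*, each a sequence of $L$ consecutive moves. No two tracks share a position. Every vertex and every edge is used by some track.

Two conditions must hold, one on the edges and one on the final layer.

**(E)** For each edge $v\xrightarrow{a}v'$ there are strictly increasing maps $f:R(v)\to\mathbb Z$ and $f':R(v')\to\mathbb Z$ such that every move along this edge satisfies $f'(q\cdot a)\le f(q)$. If $(v,q)$ lies on a track, equality holds exactly when the move belongs to that track.

**(F)** If a track ends in $(v,q)$, then $\mathcal L(q)\not\subseteq\bigcup_{p<_vq}\mathcal L(p)$.

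Let $|G|$ be the number of vertices and $r(G)$ the number of tracks. Let $c(G)$ be the vector that counts, for each $u\in\Sigma^L$, the tracks labeled $u$. Counting positions gives $r(G)(L+1)\le m|G|$. Since $\mathrm{Ent}(c(G))\le r(G)L\log k$, we have
$$\gamma_L:=\sup_G\frac{\mathrm{Ent}(c(G))}{|G|}\le m\log k,$$
where $G$ ranges over the ladders of length $L$. Such ladders exist, because any path of length $L$ in $\mathcal W$ gives one with a single track. We shall prove that $\gamma=\lim_L\gamma_L$.

### 4.2 A Finite Description

The maps in (E) are chosen separately for each edge. This makes the definition local.

**Proposition 3** *Given $\mathcal W$ and $L$, one can compute $\gamma_L$ to any precision.*

*Proof.* The *name* of a track is the pair of its first white state and its word. The *type* of a vertex $v$ consists of its layer, the ordered set $R(v)$, and the set of names of the tracks through $v$. The type of an edge consists of its letter and the types of its ends. An edge labeled $a$ from layer $j$ *carries* those names at its source whose $(j+1)$-st letter is $a$.

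The *star* of a vertex is its type together with the multiset of types of its incident edges. A vertex has at most $k$ outgoing edges. It has at most $m$ incoming edges, since each carries a track. So there are finitely many possible stars.

A nonempty layered graph with vertex types describes a ladder exactly when each vertex $v$, in layer $j$ say, satisfies the following conditions.

1. There is a name at $v$. All names at $v$ are paths of $\mathcal W$, and after $j$ letters they are in distinct states of $R(v)$.
2. If $j<L$, the outgoing edges have distinct labels, which are exactly the $(j+1)$-st letters of these names. Each of these edges satisfies (E) and the requirement $q\cdot a\in R(v')$.
3. If $j>0$, the sets carried by the incoming edges are nonempty and partition the names at $v$.
4. If $j=L$, condition (F) holds at $v$.

These conditions are decidable and depend only on the star of $v$. Call a star *admissible* if it satisfies them.

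Let $\nu$ count the vertices of a ladder by their stars. Then $\nu$ satisfies the *matching equations*: each edge type occurs equally often as an outgoing and as an incoming edge. Conversely, take a nonzero solution in nonnegative integers, indexed by admissible stars. Create the prescribed number of vertices for each star, and pair the outgoing and incoming occurrences of each edge type arbitrarily. The result is a ladder.

The vector $c(G)$ is a linear function of $\nu$, obtained by counting the names in layer 0. Therefore $\gamma_L$ is the maximum of $\mathrm{Ent}(c(\nu))$ on the rational polytope defined by $\nu\ge0$, $|\nu|=1$ and the matching equations. This concave function has a computable modulus of continuity, so its maximum can be approximated to any precision. □

### 4.3 From Local to Global Orders

A ladder is *ranked* if a single integer function $\rho$ on its positions provides the maps $f,f'$ of (E) for all edges. The rank $\rho$ is then constant along each track and never increases along a move. It strictly decreases when a move leaves a track. Not every ladder is ranked, but its statistics can always be approached by a ranked one.

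**Proposition 4** *For every ladder $G$ and $\delta>0$, there is a ranked ladder $G'$ of the same length such that, coordinatewise,*
$$\frac{c(G')}{|G'|}\ge(1-\delta)\frac{c(G)}{|G|}.$$

*Proof.* Assume $\delta<1$ and apply Proposition 2 with $d=2m$ and $\varepsilon=\delta/(2L)$. Represent the distribution as a uniform choice from a list $Y^1,\dots,Y^N$. Replace each vertex $v$ by copies $v^1,\dots,v^N$, all with the ordered set $R(v)$. If $|R(v)|=s$, give the positions at $v^i$ the ranks $Y^i_1<\dots<Y^i_s$, in the order $<_v$.

Consider an edge $v\xrightarrow a w$ with maps $f,f'$ as in (E). They take at most $2m$ values in all, so after an increasing renumbering their images $I,J$ lie in $[d]$. The distributions of $Y_I$ and $Y_{[|I|]}$ are $\varepsilon$-close. Hence there is a permutation $\pi$ of $[N]$ such that
$$Y^{\pi(i)}_{[|I|]}=Y^i_I$$
for all but at most $\varepsilon N$ indices $i$. Choose $\pi'$ in the same way for $J$.

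For each $i$ satisfying both equalities, add the edge $v^{\pi(i)}\xrightarrow a w^{\pi'(i)}$. The ranks at its two ends are $q\mapsto Y^i_{f(q)}$ and $q\mapsto Y^i_{f'(q)}$. They compare exactly as $f$ and $f'$ do.

Each edge of $G$ has become a partial matching with at least $(1-2\varepsilon)N$ edges. Thus each track has at least $(1-2\varepsilon L)N=(1-\delta)N$ complete lifts, and all these lifts are pairwise disjoint. Take them as the tracks of $G'$, and delete the unused vertices and edges. The ranks satisfy (E), condition (F) is inherited, and $|G'|\le N|G|$. □

## 5 Testing a Grey Product

We first turn ladders into hard black boxes. We then turn the words that a tester has to try into ladders.

### 5.1 Lower Bounds

We need some words with which a black box can control the entry to a track and the exit from it.

Some state of $\mathcal W$ has two outgoing letters $a\neq b$. By strong connectivity there are loops at $q_0$ of the form $uav$ and $ubv'$. Concatenating them in the two possible orders gives distinct loops of equal length. Using these loops as bits, we can encode the elements $s$ of any finite set by distinct nonempty loops $\langle s\rangle$ at $q_0$, all of the same length.

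For $q\in Q$, let the *entry word* $e_q$ be $\langle q\rangle$ followed by a word leading from $q_0$ to $q$. The entry words form a prefix-free set. The exit words come from the next proposition, whose first step is standard in symbolic dynamics [11].

**Proposition 5** *One can compute a finite prefix-free set $Z$ of nonempty words such that:*

1. *if $z\in Z$ and $p\cdot z$ is defined, then $p\cdot z=q_0$;*
2. *for all $q\in Q$ and $P\subseteq Q$, if $\mathcal L(q)\setminus\bigcup_{p\in P}\mathcal L(p)$ is nonempty, then it contains a word of $Z$.*

*Proof.* Call a word $w$ *synchronizing* if $Q\cdot w=\{q_0\}$. Choose $w$ for which $Q\cdot w$ is nonempty and as small as possible. Suppose that this set contains two states. By minimality of $\mathcal W$, some word is executable from exactly one of them, and appending it gives a smaller nonempty set. So $Q\cdot w$ is a singleton, and $w$ extends to a synchronizing word. By strong connectivity, every word of $\mathcal L(q)$ therefore has arbitrarily long synchronizing extensions in $\mathcal L(q)$.

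Pick a word in each nonempty difference in item 2, and let $b$ exceed all their lengths. Extend each picked word, within its $\mathcal L(q)$, to a synchronizing word of length at least $b$. Put in $Z$ the shortest synchronizing prefix of length at least $b$ of this extension. That prefix extends the picked word, so it lies in the same difference. By the choice of shortest prefixes, $Z$ is prefix-free. □

Let $C=m\,(\max_q|e_q|+\max_{z\in Z}|z|)$. A *lock* is a black box with one state **stop** that has no transitions, while all other states allow all letters. A *key* of a lock is a word of $\mathcal L(\mathcal W)$ that leads it to **stop**.

**Proposition 6** *Let $G$ be a ladder of length $L$, and let $0<\theta<1/(1+C/L)$. For all large $n$ there is a nonempty family $\mathcal F$ of locks, each with at most $n$ states and at least one key, such that:*

1. *no word has among its prefixes keys of two different members of $\mathcal F$;*
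2. *$\log|\mathcal F|\ge\theta n\,\mathrm{Ent}(c(G))/|G|$;*
3. *every key has length at least $\theta nL\,r(G)/|G|$.*

*Proof.* The strict bound on $\theta$ allows us to lose factors arbitrarily close to 1. By Proposition 4 we may assume that $G$ is ranked, with ranks in some $[\Lambda]$. Replace $G$ by many disjoint copies of itself. By (1), it then suffices to prove item 2 with $\log M(c(G))$ in place of $\mathrm{Ent}(c(G))$. Write $r=r(G)$.

*Stages and chains.* Fix $H$ much larger than $\Lambda$. A *stage* consists of $H$ copies of $G$, where the ranks in the $h$-th copy are increased by $h$. Call the $H'=H-\Lambda+1$ ranks from $\Lambda+1$ to $H+1$ *active*. For each active rank, a stage contains exactly one copy of each track of $G$ with that rank.

Take $t$ disjoint stages. Let $S=H'r$ and call the numbers $1,\dots,S$ *chains*. Give them ranks $\rho(1)\le\dots\le\rho(S)$, using each active rank $r$ times. A *wiring* chooses, for each stage and each active rank, a bijection between the chains and the tracks of that rank.

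*The lock of a wiring.* Start with the vertices and edges of all stages. Add *gates* $g(s,i)$ for $s\in[S]$ and $i\in[t+1]$, and let $g(S+1,1)$ be **stop**. The initial state is $g(1,1)$. Suppose that in stage $i$ chain $s$ receives a track from $(v,q)$ to $(v',q')$. Using fresh intermediate states, add two paths:

- a path labeled $e_q$ from $g(s,i)$ to $v$;
- a path from $v'$ to $g(s,i+1)$, labeled by a word of $Z$ that lies in $\mathcal L(q')$ and in no $\mathcal L(p)$ with $p<_{v'}q'$.

The second word exists by (F). Two tracks ending at the same vertex receive different words, since the word for the larger white state cannot be executed from the smaller one. As $Z$ is prefix-free, the paths leaving $v'$ can be merged into a deterministic tree whose leaves are gates.

Next, for each chain $s$, add a path labeled $\langle s\rangle$ from $g(s,t+1)$ to $g(s+1,1)$. Finally, send all missing transitions, except those of **stop**, to a sink that allows every letter. Following the chains $1,\dots,S$ in turn gives a key.

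Each track accounts for at most $C/m$ added states, and $r\le m|G|/L$. So the lock has at most
$$tH|G|(1+C/L)+O(1)\tag{2}$$
states, where the last term does not depend on $t$. Take the largest $t$ for which (2) is at most $n$.

*Crossing a stage.* Consider a run of the product that starts in $(g(s,i),q_0)$ and whose next gate is $g(s',i+1)$. It reads an entry word, $L$ letters, and a word $z\in Z$, after which $\mathcal W$ is back in $q_0$. We claim that $\rho(s')\le\rho(s)$, and that in case of equality $s'=s$ and the run follows the track of $s$.

After the entry word, the run is at the first position of the track of $s$. It then makes $L$ moves and arrives at some position $(v',p)$. The track of $s'$ ends at a position $(v',q')$ at the same vertex. Since $z\in\mathcal L(p)$, the choice of $z$ gives $q'\le_{v'}p$. Therefore
$$\rho(s')=\rho(v',q')\le\rho(v',p)\le\rho(s).$$
If equality holds, every move preserves the rank, so by (E) the run never leaves the track of $s$. Also $p=q'$, so the tracks of $s$ and $s'$ coincide. This proves the claim.

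*Decoding a key.* A key never enters the sink, so it is a concatenation of *passes*, that is, of words from
$$\big(\{e_q:q\in Q\}\,\Sigma^L Z\big)^t\,\{\langle s\rangle:s\in[S]\}.$$
This set is prefix-free and does not depend on the wiring. Its factors are prefix-free as well. Hence a key can be parsed from left to right without knowing the lock, and it ends with the first pass whose final code is $\langle S\rangle$. In particular, any word has at most one prefix that is a key for some wiring.

Let $\langle s_1\rangle,\langle s_2\rangle,\dots$ be the final codes of the passes of a key, and put $s_0=0$. Pass $j$ begins at $g(s_{j-1}+1,1)$. The chains are numbered by nondecreasing rank. So the claim gives $s_j\le s_{j-1}+1$, with equality only if the pass follows the tracks of chain $s_j$ in all stages.

The sequence $(s_j)$ reaches $S$. Thus for each $s\in[S]$ there is a $j$ with $s_{j-1}=s-1$ and $s_j=s$. From that pass we can read the word of the track assigned to chain $s$ in every stage.

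There are $M(c(G))^{tH'}$ ways in which wirings can assign these words. Let $\mathcal F$ contain one lock for each way. The decoding proves item 1, and it shows that every key has length at least $StL=tH'rL$. By (2), the ratio of $tH'$ to $n/(|G|(1+C/L))$ tends to $H'/H$ as $n$ grows. For $H$ large enough, items 2 and 3 follow. □

**Proposition 7** *For every $L$,*
$$\liminf_{n\to\infty}\frac{\log T_{\rm dead}(n)}{n}\ge\frac{\gamma_L}{1+C/L}.$$

*Proof.* Take $\mathcal F$ from Proposition 6, and let $\mathcal U$ be the one-state black box that allows all letters. The product $\mathcal U\times\mathcal W$ has no deadlock, whereas every lock in $\mathcal F$ produces one. A test distinguishes a lock from $\mathcal U$ only if it has a key of that lock as a prefix. So it distinguishes at most one member of $\mathcal F$ from $\mathcal U$.

Consider an algorithm making at most $T$ tests, and fix its random choices. On all but at most $T$ members of $\mathcal F$, it behaves exactly as on $\mathcal U$. Hence its probabilities of reporting a deadlock on $\mathcal U$ and on a uniformly chosen member of $\mathcal F$ differ by at most $T/|\mathcal F|$. Correctness requires $T\ge|\mathcal F|/3$. Now take the supremum over $G$ and $\theta$. □

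### 5.2 An Optimal Algorithm

A word $x\in\mathcal L(\mathcal B)$ is *essential for $\mathcal B$* if it has a *witness* $z$ such that:

- $xz\in\mathcal L(\mathcal W)$;
- $x'z\notin\mathcal L(\mathcal W)$ for every $x'<x$ that leads $\mathcal B$ to the same state as $x$.

Let $E_n$ be the set of words that are essential for some automaton with at most $n$ states. It contains the empty word $\epsilon$.

Every prefix of an essential word is essential: if $z$ is a witness for $x_1x_2$, then $x_2z$ is one for $x_1$. Moreover, an essential word is the least word leading to its state of $\mathcal B\times\mathcal W$. Its run therefore repeats no state of the product, and its length is less than $nm$.

We now build an oracle for $L^*$ from any finite set $X\supseteq E_{n+1}$. Let $\mathcal A$ be a candidate acceptor. Form a set $D$ of distinguishing words, starting with $\epsilon$. For all states $s,s'$ of $\mathcal A$ and $q,q'\in Q$, add a shortest word of $\mathcal L(q)\cap\mathcal L(q')$ accepted from exactly one of $s,s'$, if there is one. Breadth-first search computes $D$ in polynomial time.

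```
Oracle(A, X):
  if A accepts a word outside L(W), return a shortest one;
  for each x in X, a in Σ ∪ {ε}, d in D with xad in L(W):
      test xad;
      if A and the system disagree on xad, return xad;
  confirm A;
```

**Proposition 8** *If $X\supseteq E_{n+1}$, the oracle confirms only correct candidates. Hence, given a list of $X$ whose words have polynomial length, the product can be learned in time $|X|\cdot\mathrm{poly}(n)$.*

*Proof.* Let $\mathcal B^+$ be $\mathcal B$ with its missing transitions sent to a new sink that allows all letters. It has at most $n+1$ states. For $w\in\mathcal L(\mathcal W)$, whether the system executes $w$ depends only on the state that $w$ reaches in $\mathcal B^+$.

Suppose that a wrong candidate $\mathcal A$ is confirmed. Call $w$ *bad* if, for some $d\in D$, the word $wd$ is in $\mathcal L(\mathcal W)$ and $\mathcal A$ is wrong on it. Bad words exist because $\epsilon\in D$. The empty word is not bad, since the corresponding tests were performed. Let $xa$, with $a\in\Sigma$, be the least bad word, and let $d$ show that it is bad.

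The word $x$ is not essential for $\mathcal B^+$, for otherwise $xad$ would have been tested. In particular, $ad$ is not a witness. So some $x'<x$ reaches the same state of $\mathcal B^+$ and satisfies $x'ad\in\mathcal L(\mathcal W)$. The system gives the same answer on $xad$ and $x'ad$. The candidate is wrong on the first word, and it is right on the second because $x'a<xa$.

Thus the states of $\mathcal A$ after $x$ and $x'$ are distinguished by a word of $\mathcal L(q_0\cdot x)\cap\mathcal L(q_0\cdot x')$. The set $D$ contains such a word $d'$. The system gives the same answer on $xd'$ and $x'd'$, while $\mathcal A$ does not. So $x$ or $x'$ is bad, contradicting the choice of $xa$.

The time bound follows from Proposition 1 with $N\le nm+1$. □

It remains to bound $E_n$ and to enumerate it efficiently. We do this by sliding a window along an essential word.

**Proposition 9** *Let $x\in E_n$ and $|x|\ge L$. There is a ladder of length $L$, with at most $n$ vertices in each layer, whose tracks are labeled by the $|x|-L+1$ factors of $x$ of length $L$, counted with multiplicity.*

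*Proof.* Let $x$ be essential for $\mathcal B$, and let $(v_i,q_i)$ be the state of $\mathcal B\times\mathcal W$ after $i$ letters of $x$. For a reachable state $(v,q)$, let $\phi(v,q)$ be the least word leading to it. The map $\phi$ is injective, and $\phi(v_i,q_i)$ is the prefix of $x$ of length $i$.

Put a copy of each state $v$ of $\mathcal B$ in every layer, and join consecutive layers by the transitions of $\mathcal B$. Let $R(v)$ be the set of $q$ for which $(v,q)$ is reachable, ordered by $\phi(v,q)$. For $0\le i\le|x|-L$, take the track that is at $(v_{i+j},q_{i+j})$ in layer $j$. These tracks are disjoint, because the run of $x$ repeats no state. Delete the unused vertices and edges.

Condition (F) holds because the prefixes of $x$ are essential. Indeed, a witness for $\phi(v,q)$ lies in $\mathcal L(q)$ and in no $\mathcal L(p)$ with $\phi(v,p)<\phi(v,q)$.

For (E), consider an edge $v\xrightarrow av'$, and write $\#w$ for the index of $w$ in the order on words. Put
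$$f(q)=2\,\#(\phi(v,q)a),\qquad
f'(q')=\begin{cases}2\,\#\phi(v',q')&\text{if a track enters }(v',q')\text{ along this edge},\\ 2\,\#\phi(v',q')-1&\text{otherwise.}\end{cases}$$
Both maps are strictly increasing. Since $\phi(v',q\cdot a)\le\phi(v,q)a$, we have $f'(q\cdot a)\le f(q)$, with equality for moves on tracks.

Conversely, suppose that equality holds. By parity, a track enters $(v',q\cdot a)$ along this edge, say from $(v,p)$. Then $\phi(v,p)a=\phi(v',q\cdot a)=\phi(v,q)a$. So $p=q$, and the move belongs to that track. □

For a rational $g\ge0$, let $X_n(L,g)$ be the set of words of length less than $nm$ that can be written as
$$y\,u_1\cdots u_s\,y',\qquad |y|,|y'|<L,\quad u_i\in\Sigma^L,$$
where the vector $c$ counting the blocks $u_i$ satisfies $M(c)\le2^{gn}$. These words are compressible: each is described by $y$, $y'$, $c$ and an index of about $gn$ bits. For fixed $L$ there are polynomially many triples $(y,y',c)$. Hence, for fixed $L$ and $g$, the set can be listed in time $2^{gn}\mathrm{poly}(n)$.

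**Proposition 10** *If $g\ge(1+1/L)\gamma_L$, then $E_n\subseteq X_n(L,g)$.*

*Proof.* Let $x\in E_n$. The case $|x|<L$ is immediate. Otherwise take the ladder $G$ of Proposition 9. For $0\le i<L$, let $c^i$ count the factors of length $L$ that start at offsets congruent to $i$ modulo $L$. These factors are consecutive blocks, and they cover $x$ except for a prefix and a suffix shorter than $L$. By superadditivity,
$$\sum_{i=0}^{L-1}\mathrm{Ent}(c^i)\le\mathrm{Ent}(c(G))\le\gamma_L\,n(L+1).$$
So $\mathrm{Ent}(c^i)\le gn$ for some $i$, and (1) completes the proof. □

*Proof of Theorem 1.* Run $L^*$ with the oracle for $X=X_{n+1}(L,g)$. Propositions 7, 8 and 10 give, for every $L$,
$$\frac{\gamma_L}{1+C/L}\le\liminf_n\frac{\log T_{\rm dead}(n)}n\le\limsup_n\frac{\log T_{\rm learn}(n)}n\le\Big(1+\frac1L\Big)\gamma_L.$$
The two ends differ by at most $(C+1)m\log k/L$. As $L$ is arbitrary and $T_{\rm dead}\le T_{\rm learn}$, both sequences converge to the same limit $\gamma=\lim_L\gamma_L$.

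The constant $C$ is computable, so Proposition 3 lets us approximate $\gamma$ to any precision. It also lets us find $L$ and a rational $g$ with $(1+1/L)\gamma_L\le g\le\gamma+\varepsilon/2$. The corresponding learner runs in time $2^{gn}\mathrm{poly}(n)=O(2^{(\gamma+\varepsilon)n})$. □

### 5.3 The Length of the Tests

For lengths no limit in $L$ is needed, and a single linear program gives the answer.

*Proof of Theorem 2.* The *profile* of a vertex $v$ is the ordered set $R(v)$ together with the set of $q$ for which $(v,q)$ is on a track. A ladder of length 1 is *balanced* if every profile occurs equally often in its two layers.

Consider the nonnegative vectors, indexed by the admissible stars for $L=1$, that satisfy the matching equations and the balance equations and give total weight at most 1 to layer 0. They form a computable rational polytope. The number of tracks is a linear function on it. Let $\lambda$ be its maximum, which is rational.

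For the upper bound, first note that $\ell(n)\ge n$, as is shown by a black box consisting of one path labeled by a word of $\mathcal L(\mathcal W)$. Let $\mathcal B$ attain $\ell(n)$, with $n\ge2$, and let $xa$ be the least word of $\mathcal L(\mathcal W)\setminus\mathcal L(\mathcal B)$. Then $x$ is essential for $\mathcal B$, with witness $a$. Proposition 9 gives a ladder of length 1 with $\ell(n)-1$ tracks.

In this ladder, the two copies of a state of $\mathcal B$ are both absent or have the same profile, except possibly for the first and last states of the run. So each balance equation holds up to an error of at most 2. Divide the star counts by $n$. The resulting vectors are bounded, and all their limit points lie in the polytope. Hence $\limsup\ell(n)/n\le\lambda$. In particular $\lambda\ge1$.

For the lower bound, scale an optimal rational point to an integer one. It gives a balanced ladder with $r\ge\lambda|V_0|$ tracks. Join $L$ copies of this ladder in series, identifying consecutive layers by bijections that preserve profiles. The result is a ladder of length $L$ with $r$ tracks and $(L+1)|V_0|$ vertices.

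Take a lock $\mathcal B$ from Proposition 6 for this ladder. The set $\mathcal L(\mathcal W)\setminus\mathcal L(\mathcal B)$ is nonempty, and each of its words extends a key. Therefore
$$\liminf_n\frac{\ell(n)}n\ge\frac{\lambda L}{(L+1)(1+C/L)}.$$
Let $L$ tend to infinity. □

## 6 Reversible White Boxes

The polytopes of Section 4 are very large. For an important class of white boxes, they can be replaced by one with a single variable per transition.

A *flow* assigns a weight $\mu(q,a)\ge0$ to each transition of $\mathcal W$, so that at each state $q$ the incoming and outgoing weights have the same sum $\mu(q)\le1$. Define
$$\Phi(\mathcal W)=\max_\mu\sum_{q\in Q}\mathrm{Ent}\big(\mu(q,\cdot)\big).$$
The minimal automaton $\mathcal W$ is *reversible* if no state has two incoming transitions with the same letter.

**Theorem 3** *We have $\gamma(\mathcal W)\le\Phi(\mathcal W)$, with equality if $\mathcal W$ is reversible.*

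*Proof.* The run of a word of $E_n$ visits each white state at most $n$ times. Let $c(q,a)$ count its transitions in $\mathcal W$. If we close the run by a simple path back to $q_0$ and divide the counts by $n+1$, we obtain a flow. So $\sum_q\mathrm{Ent}(c(q,\cdot))\le(n+1)\Phi$.

A word is determined by the sequences of letters by which it leaves each state. Thus at most $\prod_qM(c(q,\cdot))\le2^{(n+1)\Phi}$ words have these counts. There are polynomially many count vectors, and Proposition 8 with $X=E_{n+1}$ gives $\gamma\le\Phi$.

Now let $\mathcal W$ be reversible, let $\mu$ be a nonzero rational flow, and fix $L$. Consider the names $(p_0,a_1\cdots a_L)$ that use only transitions of positive weight. Writing $p_i=p_{i-1}\cdot a_i$, give such a name the weight
$$\mu(p_0)\prod_{i=1}^L\frac{\mu(p_{i-1},a_i)}{\mu(p_{i-1})}.$$
By conservation of flow, the names with $p_j=p$ have total weight $\mu(p)\le1$.

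Define a random vertex of layer $j$ as follows. Let $R(v)=Q$, with a uniformly random order. Independently for each $p\in Q$, choose at most one name with $p_j=p$, where each name has probability equal to its weight. All probabilities are rational. So for a suitable $N$, each of these distributions is realized exactly by a layer of $N$ vertices.

Fix $j<L$ and a letter $a$, and extend $p\mapsto p\cdot a$ to a permutation $\sigma$ of $Q$. By reversibility, two names with $a_{j+1}=a$ have the same $p_j$ exactly when they have the same $p_{j+1}$. Hence the set of chosen names with $a_{j+1}=a$ has the same distribution in layers $j$ and $j+1$. In both layers it is independent of the order. There is therefore a bijection between the two layers that preserves this set and transports the order by $\sigma$. Add an edge labeled $a$ for each matched pair whose set is nonempty. After doing so for all $j$ and $a$, delete the vertices without names.

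The names now form disjoint tracks. For (E), let $f(q)$ be twice the index of $q$ in the order at the source. Put $f'(\sigma(q))=f(q)$ if a track leaves $q$ along the edge, and $f'(\sigma(q))=f(q)-1$ otherwise. For (F), Proposition 5 with $P=\emptyset$ gives a word of $Z$ in each $\mathcal L(q)$. It leads every state that can execute it to $q_0$, so by reversibility only $q$ can execute it.

We have obtained a ladder $G$ with $|G|\le N(L+1)$, in which each name occurs $N$ times its weight. Split $c(G)$ according to the first white state of the track. Superadditivity and the chain rule for entropy give
$$\mathrm{Ent}(c(G))\ge NL\sum_q\mathrm{Ent}(\mu(q,\cdot)).$$
Rational flows are dense, so $\gamma_L\ge\Phi L/(L+1)$. Letting $L$ grow gives $\gamma\ge\Phi$. □

*Example 1.* If $\mathcal W$ has one state and allows all letters, then $\gamma=\log k$. This is the exponent of Vasilevskii and Chow.

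*Example 2.* Let $\mathcal W$ count the items in a buffer of capacity $K\ge2$, with actions **put** and **get**. It is minimal and reversible, with $m=K+1$ states. The two extreme states contribute nothing to $\Phi$, and every other state contributes at most 1. The flow with weight $1/2$ on all transitions attains these bounds. So checking a black box through the buffer takes $2^{(K-1)n+o(n)}$ tests, against $2^{n+o(n)}$ for the black box alone. Each additional place in the buffer multiplies the cost by about $2^n$.

*Example 3.* Without reversibility, $\gamma$ can be exponentially smaller than $\Phi$. Let the states be the $m=2^h$ subsets $A$ of $[h]$, with initial state $\emptyset$. The letter $b$ replaces $A$ by $(A+1)\cap[h]$. The letter $a$ does the same and also inserts 1. A third letter is allowed only when $h\in A$, and leads to $\emptyset$. This automaton is minimal and strongly connected. Weight $1/2$ on all transitions labeled $a$ or $b$ is a flow, so $\Phi\ge m$.

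On the other hand, $A\subseteq A_1\cup\dots\cup A_j$ with $j\ge1$ implies $\mathcal L(A)\subseteq\mathcal L(A_1)\cup\dots\cup\mathcal L(A_j)$. Thus, whenever an essential word returns to a state of the black box, its white state must contain an element not seen on earlier visits. There are at most $h+1$ visits to each state, so essential words are shorter than $(h+1)n$. Proposition 8 gives $\gamma\le(h+1)\log3=O(\log m)$.

## 7 Conclusion

Grey-box checking was introduced in [6] to exploit what is known about one part of a system when testing the rest. We have determined how much this knowledge is worth for each strongly connected white box. One computable exponent governs both learning the system and detecting a deadlock. A deterministic procedure attains it, and neither randomization nor longer tests can improve it.

The results are asymptotic in the size of the black box, and our bounds on the lower-order terms grow very quickly with the white box. Strong connectivity is used only in the lower bounds: Propositions 8–10 hold for any white box. We leave open the exact exponent for white boxes that are not strongly connected, and the computational complexity of approximating $\gamma(\mathcal W)$ in general.
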